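# A Two-Thirds Law from Open-Loop Generalization Error to Closed-Loop Model Error in Nonlinear Processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Neural network models for model predictive control (MPC) are validated by their mean squared error on open-loop data, whereas stability proofs require error bounds along closed-loop trajectories. We prove that the first controls the second for analytic control-affine processes and models, and we determine the critical exponent. One fixed random test input has the following property. For every initial state and bounded disturbance, a root mean square test error $\varepsilon$ implies an error of at most $C\varepsilon^\theta$ under every admissible input on the test horizon, for each $\theta<2/3$. The constant does not depend on the number of states, disturbances or neurons. No coverage, stability or controllability is assumed, and the process need not belong to the model class. No open-loop test achieves an exponent above $2/3$, and with ReLU nonlinearities none achieves a positive exponent. For noise with $\alpha$-Hölder paths, the critical exponent is $2\alpha/(2\alpha+1)$. Together with an accuracy condition near the steady state, this bounds the probability that Lyapunov-based MPC ever fails by a multiple of the generalization error.

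**Keywords:** generalization error; distribution shift; recurrent neural networks; model predictive control; universal inputs; nonlinear systems

## 1. Introduction

Machine-learning-based MPC usually begins with open-loop experiments under random inputs. A recurrent neural network (RNN) is fitted to the data, and it is placed in the controller once its test error is small. Stability is then proved under a uniform bound on the modeling error, as in [1]. In [2], Wu, Rincon, Gu and Christofides proposed to derive that bound from statistical learning theory, so that the probability of closed-loop stability would follow from the generalization error.

Two difficulties remain in this program. First, the generalization error is an average over open-loop experiments, while Equation (57) of [2] uses it as a pointwise bound. A controller can select inputs that the experiments almost never produce. It can also correlate its input with the disturbance, which no open-loop experiment does. Second, the probability in [2] refers to one sampling period, and Remark 7 there leaves open the probability for a whole trajectory.

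The first difficulty is commonly removed by assuming that the data cover the closed-loop distribution [3], or by collecting new data under each learned controller [4]. For example, in [5], sharp finite-horizon bounds on Lyapunov violations were obtained in terms of a supplied coverage coefficient. For Lipschitz errors and data that fill an $n$-dimensional region, a root mean square error $\varepsilon$ gives only a uniform error of order $\varepsilon^{2/(n+2)}$. In [6], transfer inequalities without bounded density ratios were proved for low-degree polynomials.

Analyticity offers another route. In [7,8], it was shown that a generic input distinguishes analytic systems whenever any input does, and a related zero-one law was given in [9]. These results concern exact equality. In [10], finite-sample rates under random inputs were proved for analytic systems that are linear in a known finite set of features, with excitation constants that depend on the system. In [11], random inputs were shown to be insufficient for piecewise affine features. To our knowledge, no dimension-free power law relating open-loop test error to error under feedback has been available for disturbed nonlinear processes.

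This work proves such a law and shows that its exponent is optimal. The proof expands the error in the Haar coefficients of the input and shows that the expansion is $\ell^p$-summable for every $p>1/2$. The use of summable Taylor and Legendre expansions comes from parametric differential equations [12,13]. The new step is to obtain summability by treating the process as a Young differential equation [14,15] in an $\ell^p$ algebra of power series. Young's threshold $1/2$ then becomes the exponent $2/3$. Section 2 introduces the systems and the test input. Section 3 proves the error bound and its optimality. Section 4 derives closed-loop stability for all times, and Section 5 checks the analyticity assumptions for a chemical reactor.

## 2. Preliminaries

### 2.1. Notation

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm. In Sections 2 and 3, the state space $\mathbf C^n$ may carry any norm, also written $|\cdot|$. For $\mathcal X\subset\mathbf R^n$, the set $\mathcal X_r$ is its open $r$-neighborhood in $\mathbf C^n$. The collection $\mathcal I_j$ consists of the $2^j$ equal subintervals of $[0,T]$. The Haar function $h_I$ equals $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. Multi-index notation is standard.

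### 2.2. Class of Systems

We consider processes of the form

$$x(t)=x_0+\int_0^t\big[f(x(s),w(s))+g(x(s))u(s)\big]ds+W(t),\tag{1}$$

where $x\in\mathbf R^n$ and $g$ has columns $g_1,\dots,g_k$. An input is *admissible* if it is measurable with values in $U=[-1,1]^k$. The disturbance $w$ may have any dimension and need not be continuous. The path $W$, with $W(0)=0$, allows rougher additive noise. The main case is $W=0$, for which we take $\alpha=1$ below.

We call $\omega=(x_0,w,W)$ a *scenario*. For a fixed scenario, $x_u$ denotes the solution under the input $u$, and

$$\mathcal X=\{x_u(t): u\text{ admissible},\ 0\le t\le T\}.$$

**Assumption 1.** *Solutions exist on $[0,T]$ for all admissible inputs. There are $r,M>0$ and $\alpha\in(0,1]$ such that $f(\cdot,w(t))$ and the $g_i$ extend holomorphically to $\mathcal X_r$, measurably in $t$, and*

$$|f(z,w(t))|+\sum_i|g_i(z)|\le M\ \text{ on }\mathcal X_r,\qquad |W(t)-W(s)|\le MT\,(|t-s|/T)^\alpha.$$

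We set $\Lambda=MT/r$, enlarging $M$ if necessary so that $\Lambda\ge1$.

### 2.3. Recurrent Neural Network Model and Test Input

The model may be any analytic control-affine system. An example is the continuous-time RNN of [1,2] with hyperbolic tangent activation:

$$\dot{\hat x}=F_{nn}(\hat x,u):=A\hat x+\Theta_1\tanh(\hat x)+\Theta_2u.\tag{2}$$

The model enters the analysis through an error function.

**Assumption 2.** *The error function is $\phi(x,v)=\phi_0(x)+\sum_{i=1}^kv_i\phi_i(x)$, where the $\phi_i:\mathcal X_r\to\mathbf C^q$ are holomorphic and $\sum_{i=0}^k|\phi_i|\le B$.*

Two choices are of interest. The *vector field error* is $\phi(x,v)=f(x,0)+g(x)v-F_{nn}(x,v)$. For the *prediction error*, Equation (1) describes the process and the model running in parallel, and $\phi$ is the difference of their outputs. In the second case, both may have hidden states.

The test input is a random staircase plus a dither acting on all time scales. Put $a_j=1/(j(j+1))$. For $1\le\ell<J\le\infty$, let $\mu_{\ell,J}$ be the law of

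$$u=\bar u+v_\xi,\qquad (v_\xi)_i=\sum_{\ell\le j<J}a_j\sum_{I\in\mathcal I_j}\xi_{I,i}h_I.\tag{3}$$

Here $\bar u$ is constant on each interval of $\mathcal I_\ell$, with values uniform on $(1-1/\ell)U$. The $\xi_{I,i}$ are uniform on $[-1,1]$, and all these variables are independent. The input is admissible because $\sum_{j\ge\ell}a_j=1/\ell$. Our test distribution is

$$\mu=\sum_{\ell\ge1}2^{-\ell}\mu_{\ell,\infty},$$

which depends only on $T$ and $k$.

**Definition 1.** *The test error and the worst-case error of a scenario are given by*

$$\varepsilon(\omega)^2=\mathbb E_{u\sim\mu}\frac1T\int_0^T|\phi(x_u(t),u(t))|^2dt,\qquad S(\omega)=\sup_{x\in\mathcal X,\ v\in U}|\phi(x,v)|.$$

*For a random scenario independent of the test input, the generalization error is $\mathcal E=\mathbb E[\varepsilon(\omega)^2]$.*

**Remark 1.** *In a given scenario, any controller produces some admissible input. Hence $S(\omega)$ bounds the error on $[0,T]$ under all controllers simultaneously, including those designed from the model and those that know the disturbance in advance.*

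## 3. From Generalization Error to Closed-Loop Error

In Sections 3.1 and 3.2, the proofs are given after rescaling to $T=r=B=1$ and $M=\Lambda$. Fix exponents

$$\frac1{1+\alpha}<p<1,\qquad \max\{\tfrac12,\,1-\alpha p\}<\beta<p,$$

and put

$$\beta_0=\min\{\beta,\alpha p\},\qquad \theta_p=\frac{2(1-p)}{2-p}.$$

Then $p+\beta_0>\beta+\beta_0>1$, and $\theta_p\to2\alpha/(2\alpha+1)$ as $p\downarrow1/(1+\alpha)$. Constants $C$ depend only on the exponents, $k$ and $\Lambda$.

### 3.1. Preliminaries

**Lemma 1.** *(a) A holomorphic map bounded by $K$ on $\mathcal X_1$ is $8K$-Lipschitz on $\mathcal X_{1/2}$.*

*(b) Let $\sigma=e^{-8\Lambda}/(4\Lambda)$. If $u$ is admissible and $u'$ is a bounded complex input with $d:=\int_0^1|u'-u|_\infty\le\sigma$, then $x_{u'}$ exists on $[0,1]$ and $|x_{u'}-x_u|\le d/(4\sigma)$. It depends holomorphically on parameters that enter $u'$ affinely.*

**Proof.** For two points at distance at most $1/4$, the joining segment lies in $\mathcal X_{3/4}$, where Cauchy's estimate bounds the derivative by $4K$. For more distant points, use the bound $2K$. This proves (a).

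While $x_{u'}$ remains in $\mathcal X_{1/2}$, part (a) and Gronwall's inequality give $|x_{u'}-x_u|\le\Lambda e^{8\Lambda}d\le1/4$. Thus it never leaves that set. Holomorphic dependence follows from Picard iteration. □

Fix $\ell<J<\infty$. To each variable $\xi_\iota$, where $\iota=(I,i)$ and $I\in\mathcal I_j$, assign the weights

$$b_\iota=4/a_j,\qquad R_\iota=4b_\iota^3.$$

For a formal power series $Y=\sum_\nu Y_\nu\xi^\nu$ with coefficients in a normed space, define

$$\|Y\|=\sum_\nu\big(|Y_\nu|R^\nu\big)^p.\tag{4}$$

Since $p<1$, this functional is subadditive and submultiplicative, and $\sum_\nu|Y_\nu|R^\nu\le\|Y\|^{1/p}$. It scales as $\|cY\|=|c|^p\|Y\|$. It is not convex, so it cannot be moved inside an integral; Lemma 3 will replace that step. Lemmas 2 and 3 also hold, with the same proofs, when the sum in Equation (4) is restricted to degrees $|\nu|\le Q$.

**Lemma 2.** *Let $H$ be holomorphic and bounded by $K$ on the ball $\{|z|<1/2\}$ of the state space. If $y,y'$ have no constant term and $\|y\|,\|y'\|\le1/12$, then*

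$$\|H(y)\|\le2K^p,\qquad \|H(y)-H(y')\|\le24K^p\|y-y'\|.$$

**Proof.** Write $H(z)=\sum_dH_d(z,\dots,z)$ with $H_d$ symmetric and $d$-linear. Cauchy's estimate and polarization bound the norm of $H_d$ by $K(2e)^d\le K6^d$. Therefore

$$\|H_d(y_1,\dots,y_d)\|\le K^p6^d\prod_i\|y_i\|.$$

Summing gives the first bound. Replacing one argument at a time gives the second, since $\sum_{d\ge1}d\,6^d12^{1-d}=24$. □

**Lemma 3** (Sewing, cf. [14,15])**.** *Let $\Xi_{s,t}$ be power series whose sums over the dyadic partitions of $[s,t]$ converge coefficientwise to $X(t)-X(s)$. Suppose that, for some $\eta>1$ and every subinterval $[s,t]$ with midpoint $s'$,*

$$\|\Xi_{s,t}-\Xi_{s,s'}-\Xi_{s',t}\|\le K(t-s)^\eta.$$

*Then $\|X(t)-X(s)-\Xi_{s,t}\|\le K(t-s)^\eta/(1-2^{1-\eta})$.*

**Proof.** Passing from $2^l$ to $2^{l+1}$ intervals changes the sum by at most $K(t-s)^\eta2^{l(1-\eta)}$. Add these bounds and apply Fatou's lemma. □

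The next lemma extrapolates from the small coefficients of the dither to the Haar coefficients of an arbitrary input.

**Lemma 4.** *Let $Y$ have coefficients in $\mathbf C^q$, with $\|Y\|<\infty$. Let $\xi$ have independent coordinates uniform on $[-1,1]$. If $\xi^*$ is real and $|\xi^*_{I,i}|\le1/a_j$ for $I\in\mathcal I_j$, then*

$$|Y(\xi^*)|\le\big(\mathbb E|Y(\xi)|^2\big)^{\theta_p/2}\,\|Y\|^{1/(2-p)}.\tag{5}$$

**Proof.** Let $L_d$ be the Legendre polynomials, orthonormal for the uniform probability on $[-1,1]$. For real $|z|\le K$ with $K\ge1$,

$$|L_d(z)|\le\sqrt{2d+1}\,(2K)^d\le(4K)^d.$$

Their tensor products therefore satisfy $|L_\nu(\xi^*)|\le b^\nu$.

Each monomial $\xi^\nu$ has $L^2$ norm at most one. It is thus a combination of the $L_{\nu'}$, $\nu'\le\nu$, with coefficients of modulus at most one. There are at most $2^{|\nu|}\le4^{p|\nu|}$ such indices. Hence the rearrangement $Y=\sum_\nu c_\nu L_\nu$ converges absolutely on the cube and at $\xi^*$, and

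$$\sum_\nu\big(|c_\nu|b^{3\nu}\big)^p\le\sum_\nu|Y_\nu|^p4^{p|\nu|}b^{3p\nu}=\|Y\|.$$

Since $\theta_p\le2/3$,

$$|Y(\xi^*)|\le\sum_\nu|c_\nu|b^\nu\le\sum_\nu|c_\nu|^{\theta_p}\big(|c_\nu|b^{3\nu}\big)^{1-\theta_p}.$$

We have $(1-\theta_p)/p=1/(2-p)=1-\theta_p/2$. Hölder's inequality and Parseval's identity now give Equation (5). □

### 3.2. Worst-Case Error Bound

The following lemma is the main step. Its constants do not depend on $n$, $q$ or the number of time scales $J$.

**Lemma 5.** *There is $\ell_0$, depending only on the exponents, $k$ and $\Lambda$, with the following property. Let $\ell_0\le\ell<J<\infty$, let $\bar u$ be admissible, and let $\psi:\mathcal X_1\to\mathbf C^q$ be holomorphic with $|\psi|\le1$. Then $x_{\bar u+v_\xi}$ exists in $\mathcal X_{1/2}$ and is holomorphic in $\xi$ on the polydisc $|\xi_\iota|<R_\iota$. The Taylor series $Y(t)$ of $\xi\mapsto\psi(x_{\bar u+v_\xi}(t))$ satisfies*

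$$\|Y(t)\|\le2,\qquad \|Y(t)-Y(s)\|\le C|t-s|^{\beta_0}.\tag{6}$$

**Proof.** *Step 1: the driving path.* Regard $Z_i(t)=\int_0^t(v_\xi)_i$ as a series of degree one. At level $j$, at most two Haar functions have a nonzero integral over $[s,t]$. Each such integral has modulus at most $\min\{t-s,2^{-j}\}$. Since $a_jR_\iota=256a_j^{-2}$,

$$\|Z_i(t)-Z_i(s)\|\le\delta_\ell|t-s|^\beta,\qquad \delta_\ell:=2\sum_{j\ge\ell}(256a_j^{-2})^p2^{-j(p-\beta)}.\tag{7}$$

We have $\delta_\ell\to0$, and we assume $\delta_\ell\le1$.

*Step 2: the equation for the series.* Put $\bar x=x_{\bar u}$. For $|z|<1/2$, define $G_i(t,z)=g_i(\bar x(t)+z)$ and

$$D(t,z)=f(\bar x(t)+z,w(t))-f(\bar x(t),w(t))+\big[g(\bar x(t)+z)-g(\bar x(t))\big]\bar u(t).$$

Then $|G_i|\le\Lambda$, $|D|\le2\Lambda$ and $D(t,0)=0$. Because $|\bar x(t)-\bar x(s)|\le2\Lambda|t-s|^\alpha$, Lemma 1(a) also gives

$$|G_i(t,z)-G_i(s,z)|\le C|t-s|^\alpha.\tag{8}$$

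By Lemma 1(b), the difference $x_{\bar u+v_\xi}(t)-\bar x(t)$ is holomorphic near $\xi=0$. Its Taylor series $y_t$ has no constant term and satisfies, coefficientwise,

$$y_t=\int_0^tD(\tau,y_\tau)\,d\tau+\sum_i\int_0^tG_i(\tau,y_\tau)\dot Z_i(\tau)\,d\tau.\tag{9}$$

Each coefficient is Lipschitz in $t$. Until Step 4, restrict Equation (4) to degrees at most $Q$. Then $\|y_t\|$ is continuous, and the $\beta$-Hölder seminorm of $y$ with respect to $\|\cdot\|$ is finite. None of the following constants depends on $Q$.

*Step 3: a local estimate.* Consider an interval starting at $t_0$, of length at most $h_0\le1$, on which $\|y_t\|\le1/12$. Let $[y]$ be the $\beta$-Hölder seminorm on this interval, and set

$$\Xi_{s,t}=\int_s^tD(\tau,y_s)\,d\tau+\sum_iG_i(s,y_s)\big(Z_i(t)-Z_i(s)\big).$$

Write $h=t-s$. The map $z\mapsto\int_s^tD(\tau,z)d\tau$ is holomorphic, vanishes at zero and is bounded by $2\Lambda h$. We apply Lemma 2 to this integrated map, so no time regularity of $D$ is needed. With Equation (7), this gives

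$$\|\Xi_{s,t}\|\le Ch^\beta(\|y_s\|+\delta_\ell).$$

For the midpoint $s'$, the defect $\Xi_{s,t}-\Xi_{s,s'}-\Xi_{s',t}$ equals

$$\int_{s'}^t\big[D(\tau,y_s)-D(\tau,y_{s'})\big]d\tau+\sum_i\big[G_i(s,y_s)-G_i(s',y_{s'})\big]\big(Z_i(t)-Z_i(s')\big).$$

By Lemma 2 and Equations (7) and (8), its size is at most

$$C\big(h^{p+\beta}[y]+\delta_\ell h^{2\beta}[y]+\delta_\ell h^{\alpha p+\beta}\big)\le Ch^{\beta+\beta_0}([y]+\delta_\ell).$$

The dyadic sums of $\Xi$ converge coefficientwise to the increments in Equation (9), because $y$ and $G_i$ are continuous in time. Since $\beta+\beta_0>1$, Lemma 3 applies. Using also $\|y_s\|\le\|y_{t_0}\|+h_0^\beta[y]$, we obtain

$$[y]\le C_1\big(\|y_{t_0}\|+\delta_\ell+h_0^{\beta_0}[y]\big).$$

Fix $h_0$ so that $C_1h_0^{\beta_0}\le1/2$. Then

$$[y]\le2C_1(\|y_{t_0}\|+\delta_\ell).\tag{10}$$

*Step 4: continuation.* Until $\|y_t\|$ first reaches $1/12$, the quantity $\|y_t\|+\delta_\ell$ grows by a factor of at most $1+2C_1$ on each interval of length $h_0$. Choose $\ell_0$ so that

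$$(1+2C_1)^{\lceil1/h_0\rceil}\delta_{\ell_0}<1/12.$$

Since $y_0=0$, the value $1/12$ is never reached. Equation (10) then gives $\|y_t-y_s\|\le C|t-s|^\beta$ on $[0,1]$. Letting $Q\to\infty$ gives this estimate, and $\|y_t\|\le1/12$, for the full series.

In particular, $y_t$ converges on the stated polydisc, and its values have norm at most $1/12$. Both sides of Equation (9) are holomorphic there and agree near zero. Hence $\bar x(t)+y_t(\xi)$ is the solution throughout the polydisc.

Finally, the map $z\mapsto\psi(\bar x(t)+z)$ is bounded by one and satisfies the analogue of Equation (8). Lemma 2 gives Equation (6). □

We next treat errors that depend only on the state, and inputs with a finite clock.

**Proposition 1.** *For $0<\theta<2\alpha/(2\alpha+1)$, there are $\ell$ and $C$, depending only on $\theta,\alpha,k,\Lambda$, such that the following holds for every finite $J>\ell$. If $\psi$ is as in Lemma 5 and*

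$$e^2=\mathbb E_{u\sim\mu_{\ell,J}}\int_0^1|\psi(x_u(t))|^2dt,$$

*then $|\psi(x_{u^*}(t))|\le Ce^\theta$ for every $t\in[0,1]$ and every admissible $u^*$ that is constant on the intervals of $\mathcal I_J$.*

**Proof.** Choose $p$ with $\theta_p>\theta$. Choose $\ell\ge\ell_0$ so large that $\chi:=8/(\ell\sigma)<1/6$ and

$$\theta_p\Big(1-\frac{\log6}{\log(1/\chi)}\Big)\ge\theta.\tag{11}$$

The Haar expansion gives $u^*=\bar u^*+v_{\xi^*}$, where $\bar u^*$ consists of the averages over $\mathcal I_\ell$ and $|\xi^*_{I,i}|\le1/a_j$. Fix $t$.

*Step 1: a fixed staircase.* Let $e(\bar u)^2$ be the mean squared error conditional on the staircase $\bar u$, and let $Y$ be given by Lemma 5. Write $Y_I$ for its average over an interval $I$ with left endpoint $s$. Apply Lemma 3 with $\Xi_{s,s'}=(s'-s)Y(s)$ and $\eta=p+\beta_0$. After division by $|I|$, this gives

$$\|Y_I-Y(s)\|\le C|I|^{\beta_0}.$$

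Take nested intervals $I_l\in\mathcal I_l$ containing $t$. Put $P_0=Y_{I_0}$ and $P_l=Y_{I_l}-Y_{I_{l-1}}$. The preceding bound, Equation (6) and the Cauchy–Schwarz inequality give

$$\|P_l\|\le C2^{-l\beta_0},\qquad \mathbb E|P_l(\xi)|^2\le4\cdot2^le(\bar u)^2.$$

By continuity in time, $Y(t)(\xi^*)=\sum_lP_l(\xi^*)$. Lemma 4 therefore yields

$$|\psi(x_{\bar u+v_{\xi^*}}(t))|\le Ce(\bar u)^{\theta_p}\sum_{l\ge0}2^{-l(p+\beta_0-1)/(2-p)}\le Ce(\bar u)^{\theta_p}.\tag{12}$$

*Step 2: extrapolation in the staircase.* Let $\bar u'$ be a staircase on $\mathcal I_\ell$ with independent values uniform on $\frac12U$. Define

$$\bar u_z=(1-z)\bar u^*+z\bar u',\qquad \Gamma(z)=\mathbb E\,\psi\big(x_{\bar u_z+v_{\xi^*}}(t)\big).$$

The input here differs from $u^*$ by at most $2|z|$. By Lemma 1(b), $\Gamma$ is holomorphic and bounded by one on $|z|<\sigma/2$. Also, $\Gamma(0)=\psi(x_{u^*}(t))$.

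For real $z\in[2/\ell,4/\ell]$, the staircase $\bar u_z$ is uniform on a cube of side $z$ inside the support of the test staircase. Its density relative to the test law is at most $\ell^{k2^\ell}$. Equation (12) and Jensen's inequality give

$$|\Gamma(z)|\le\zeta:=Ce^{\theta_p}\qquad(2/\ell\le z\le4/\ell).$$

On this interval, the first $d$ terms of the Taylor series of $\Gamma$ approximate it within $2\chi^d$. The affine map of the interval onto $[-1,1]$ sends $0$ to $-3$. By the extremal property of Chebyshev polynomials, a polynomial of degree less than $d$ bounded by one on $[-1,1]$ is bounded by $6^d$ at $-3$. Applying this to real linear functionals gives

$$|\Gamma(0)|\le6^d(\zeta+2\chi^d).$$

For $0<\zeta<1$, the choice $d=\lceil\log\zeta/\log\chi\rceil$ yields

$$|\Gamma(0)|\le18\,\zeta^{1-\log6/\log(1/\chi)}.$$

This bound is trivial for $\zeta\ge1$, and it follows for $\zeta=0$ by letting $d\to\infty$. Equation (11) and $e\le1$ complete the proof. □

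**Theorem 1.** *Under Assumptions 1 and 2, for every $0<\theta<2\alpha/(2\alpha+1)$,*

$$S(\omega)\le C\,B^{1-\theta}\varepsilon(\omega)^\theta,\tag{13}$$

*where $C$ depends only on $\theta,\alpha,k$ and $\Lambda$. In particular, when $W=0$, the bound holds for every $\theta<2/3$.*

**Proof.** Apply Proposition 1 with an exponent $\theta'$ strictly between $\theta$ and $2\alpha/(2\alpha+1)$. As $J\to\infty$, the inputs in Equation (3) converge uniformly. Every admissible input is also the $L^1$ limit of its dyadic averages. By Lemma 1, the proposition therefore holds for $\mu_{\ell,\infty}$ and all admissible inputs.

It remains to separate the functions $\phi_i$. Let $\|\cdot\|_2$ denote the $L^2$ norm over time and $u\sim\mu_{\ell,\infty}$, and put

$$e=\|\phi(x_u,u)\|_2\le\min\{1,2^{\ell/2}\varepsilon(\omega)\}.$$

Fix $i\ge1$ and $j\ge\ell$. For each $t$, form the admissible input $u'$ by setting $\xi_{I,i}=0$, where $I\in\mathcal I_j$ contains $t$. Lemma 1 gives $|x_u(t)-x_{u'}(t)|\le C2^{-j}$, so

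$$\phi(x_u(t),u(t))=\phi(x_{u'}(t),u'(t))+a_j\xi_{I,i}h_I(t)\phi_i(x_{u'}(t))+O(2^{-j}).$$

The variable $\xi_{I,i}$ is independent of $u'$ and has mean zero and variance $1/3$. The first two terms on the right are therefore orthogonal, and

$$\|\phi_i(x_u)\|_2\le Cj^2(e+2^{-j}).$$

Take $j=\ell+\lceil\log_2(1/e)\rceil$, or let $j\to\infty$ if $e=0$. This gives $\|\phi_i(x_u)\|_2\le Ce^{\theta/\theta'}$. The same bound follows for $\phi_0=\phi-\sum_iu_i\phi_i$. Apply the extended proposition to each $\phi_i$ and sum. □

**Corollary 1.** *Suppose the scenario is random and Assumptions 1 and 2 hold with common constants. For $\theta$ as in Theorem 1 and every $\tau>0$,*

$$(\mathbb E S^2)^{1/2}\le CB^{1-\theta}\mathcal E^{\theta/2},\qquad \mathbb P(S>\tau)\le C\frac{\mathcal E}{B^2}\Big(\frac B\tau\Big)^{2/\theta}.\tag{14}$$

**Proof.** Apply Jensen's and Markov's inequalities to Equation (13). □

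**Remark 2.** *The quantity $\mathcal E$ is an ordinary expected loss over independent experiments, so any generalization bound valid for the model class can be inserted in Equation (14). Alternatively, let $\hat{\mathcal E}$ be the mean loss on $m$ held-out experiments. The multiplicative Chernoff bound gives, with probability at least $1-\delta$,*

$$\mathcal E\le2\hat{\mathcal E}+\frac{2B^2\log(1/\delta)}m.\tag{15}$$

**Remark 3.** *If the assumptions hold with given constants only on an event, the probability bound in Equation (14) remains valid after adding the probability of its complement. This covers Brownian noise, with any $\theta<1/2$.*

### 3.3. Optimality

An *open-loop test* is any random admissible input independent of the scenario. In the next theorem, $\mathcal E$ is computed under an arbitrary such test, which may be designed for the given process.

**Theorem 2.** *Let $T=k=1$, and let $N$ be a positive even integer.*

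*(a) For each $\alpha\in(0,1]$, there are a bilinear process with a random scenario and a linear error function, satisfying Assumptions 1 and 2 with $r=1$ and $M=B=2$, such that every open-loop test has $\mathcal E\le N^{-2\alpha-1}/16$, whereas a static feedback produces the error $N^{-\alpha}/4$ with probability one. Thus no open-loop test gives Equation (13) with $\theta>2\alpha/(2\alpha+1)$.*

*(b) There are a process and an error function, built from three ReLU units with Lipschitz constants bounded independently of $N$, such that every open-loop test has $\mathcal E\le e^{-N/16}$, whereas a static feedback produces an error of at least $1/(64N)$ with probability one. Thus no positive exponent holds uniformly over such systems.*

**Proof.** Divide $[0,1]$ into $N$ cells of length $h=1/N$, and let $s_1,\dots,s_N$ be independent uniform signs. All initial states are zero.

(a) On cell $i$, set $W_1(t)=s_ih^{\alpha-1}\operatorname{dist}(t,h\mathbf Z)$. Then

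$$|W_1(t)-W_1(s)|\le\min\{h^{\alpha-1}|t-s|,h^\alpha\}\le|t-s|^\alpha.$$

Consider

$$x_1=W_1,\qquad \dot x_2=x_1u,\qquad \phi=x_2.$$

Both states remain in $[-1/2,1/2]$, so the assumptions hold with the stated constants. For $\alpha=1$, the first equation is simply $\dot x_1=w$ with $|w|\le1$.

The integral of $|x_1|$ over one cell is $h^{\alpha+1}/4$. Conditional on an open-loop input, the contributions of the cells to $x_2(t)$ are independent and centered. Hence $\mathbb E x_2(t)^2\le Nh^{2\alpha+2}/16$. Under $u=\operatorname{sign}(x_1)$, the contributions add, and $x_2(1)=h^\alpha/4$. Letting $N\to\infty$ contradicts the first bound in Equation (14) for any larger exponent.

(b) Let $w=s_i/2$ on cell $i$, and consider

$$\dot x_1=u-w,\quad \dot x_2=|x_1|,\quad \dot x_3=1,\quad \phi=\max\{0,\ h(2x_3-1)/32-x_2\}.$$

Condition on the open-loop input and the signs before cell $i$. On that cell, the two possible paths of $x_1$ are at $L^1$ distance $h^2/2$. With conditional probability at least $1/2$, the cell therefore adds at least $h^2/4$ to $x_2$.

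The number of such cells among the first $N/2$ dominates a binomial variable with parameters $N/2$ and $1/2$. By Hoeffding's inequality, it is at least $N/8$ except with probability $e^{-N/16}$. Outside that exceptional event, $x_2(1/2)\ge h/32$, and $\phi$ vanishes on all of $[0,1]$. Since $\phi\le1$ along every trajectory, $\mathcal E\le e^{-N/16}$.

The feedback $u=-32Nx_1$ keeps $|x_1|\le h/64$ and is admissible. Under it, $x_2(1)\le h/64$ and $\phi(x(1))\ge h/64$. □

**Remark 4.** *Part (a) shows where the exponent comes from. In open loop, $N$ small interactions between input and disturbance accumulate like $\sqrt N$. Feedback can make them accumulate like $N$. Theorem 1 says that no analytic mechanism, in any dimension, produces a worse exponent.*

## 4. RNN-Based MPC with Stability over the Entire Trajectory

### 4.1. Lyapunov-Based MPC Using RNN Models

In this section, the state norm is Euclidean and $W=0$. Write $F(x,u)=f(x,0)+g(x)u$, and let $\phi=F-F_{nn}$ be the vector field error. Both systems are in deviation variables, so $F(0,0)=F_{nn}(0,0)=0$.

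As in [2], stabilizability is assumed for the model. Let $\hat V$ have a $c_4$-Lipschitz gradient and satisfy $c_1|x|^2\le\hat V(x)\le c_2|x|^2$. On $\Omega_\rho=\{\hat V\le\rho\}$, suppose that a feedback $\Phi_{nn}$ satisfies

$$\nabla\hat V(x)\cdot F_{nn}(x,\Phi_{nn}(x))\le-c_3|x|^2,\qquad |\Phi_{nn}(x)|_\infty\le\min\{1,\kappa|x|\}.$$

Let $\mathcal D$ be the ball of radius $2\sqrt{\rho/c_1}$ about the origin. On $\mathcal D\times U$, assume that $F$, $F_{nn}$ and their first two state derivatives are bounded by $L$, in operator norm. Assume also that $|f(x,w(t))-f(x,0)|\le\bar w\le1$ on $\mathcal D$ for all $t\ge0$.

At time $t_j=j\Delta$, with $x_j=x(t_j)$, the Lyapunov-based MPC (LMPC) minimizes a cost along the trajectory of the model. It uses sample-and-hold inputs in $U$, subject to the following constraints on the first input $u_j$:

$$|u_j|_\infty\le\kappa|x_j|,\qquad \nabla\hat V(x_j)\cdot F_{nn}(x_j,u_j)\le\nabla\hat V(x_j)\cdot F_{nn}(x_j,\Phi_{nn}(x_j)).\tag{16}$$

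The input $u_j$ is then held for one period. The constraints are feasible on $\Omega_\rho$, since $\Phi_{nn}(x_j)$ satisfies them. Put

$$\gamma=\frac{c_3}{4c_4},\qquad \lambda=\frac{c_3}{2c_2},\qquad \rho_w=\frac{\bar w^2}\lambda\Big(\frac{2c_4^2}{c_3}+\frac{c_3}8\Big).$$

The next proposition is a standard sample-and-hold estimate, cf. [1,2].

**Proposition 2.** *There is $\Delta_0>0$, depending only on $c_1,\dots,c_4,\kappa,L,\rho$, such that the following holds for $\Delta\le\Delta_0$. If $x_j\in\Omega_\rho$, Equation (16) holds and $|\phi(x_j,u_j)|\le\gamma|x_j|$, then*

$$(\hat V(x(t))-\rho_w)_+\le e^{-\lambda(t-t_j)}(\hat V(x_j)-\rho_w)_+\qquad(t_j\le t\le t_{j+1}).\tag{17}$$

**Proof.** For small $\Delta$, the state stays in $\mathcal D$ during the period. We have $|F(x_j,u_j)|\le L(1+2\kappa)|x_j|$. If $L\Delta\le1/2$, it follows that

$$|x(t)-x_j|\le2\Delta\big(L(1+2\kappa)|x_j|+\bar w\big).$$

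The Lipschitz bounds and $|\nabla\hat V(x_j)|\le c_4|x_j|$ then give

$$\frac{d}{dt}\hat V(x(t))\le-\tfrac34c_3|x_j|^2+c_4|x_j|\bar w+C'\Delta(|x_j|^2+\bar w^2),$$

where $C'$ depends only on $c_4,\kappa,L$. Require $C'\Delta\le c_3/8$, and use

$$c_4|x_j|\bar w\le c_3|x_j|^2/8+2c_4^2\bar w^2/c_3.$$

The derivative is then at most $-\lambda(\hat V(x_j)-\rho_w)$. Integrating, with $\lambda\Delta\le1$, proves Equation (17). □

### 4.2. Accuracy near the Steady State

Remark 6 of [2] observes that the condition $|\phi|\le\gamma|x|$ appears to require unlimited data as $x\to0$. In fact, mean square accuracy on one sphere suffices. Fix $0<r_0\le\sqrt{\rho/c_1}$ with

$$5Lr_0+22\kappa Lr_0^2\le\gamma.$$

Let $\mathcal E_0=\mathbb E|\phi(X,v)|^2$, where $X$ is uniform on the sphere of radius $r_0$ and $v$ is independent and uniform on $U$.

**Proposition 3.** *If*

$$\mathcal E_0\le\frac{L^2r_0^4}{(1+3k)n},\tag{18}$$

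*then $|\phi(x,u)|\le\gamma|x|$ whenever $|x|\le r_0$, $u\in U$ and $|u|_\infty\le\kappa|x|$.*

**Proof.** We have $\mathcal E_0=\mathbb E|\phi_0(X)|^2+\frac13\sum_{i\ge1}\mathbb E|\phi_i(X)|^2$. For any fixed $v\in U$, the function $\psi=\phi(\cdot,v)$ therefore satisfies

$$\mathbb E|\psi(X)|^2\le(1+3k)\mathcal E_0\le L^2r_0^4/n.$$

By the divergence theorem, the average of the Jacobian of $\psi$ over the ball is $nr_0^{-2}\mathbb E[\psi(X)X^{\mathsf T}]$. Since $\mathbb E[XX^{\mathsf T}]=r_0^2I/n$, this matrix has operator norm at most $Lr_0$. The second derivative of $\psi$ is bounded by $2L$, so the Jacobian has norm at most $5Lr_0$ throughout the ball.

At some point of the sphere, $|\psi|\le Lr_0^2$. Hence $|\psi|\le11Lr_0^2$ on the ball. Using $\phi(0,0)=0$ and affinity in the input, we conclude that

$$|\phi(x,u)|\le5Lr_0|x|+22Lr_0^2|u|_\infty\le\gamma|x|.\qquad\square$$

### 4.3. Probability of Closed-Loop Stability

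**Theorem 3.** *In the setting of Section 4.1, let $\Delta\le\Delta_0$ and $\rho_w\le c_1r_0^2/2$, and assume Equation (18). Let the scenario be random with $x_0\in\Omega_\rho$. Suppose Assumptions 1 and 2 hold with common constants on the horizon*

$$T=\frac1\lambda\log\frac{2\rho}{c_1r_0^2}.$$

*For every $0<\theta<2/3$, with probability at least*

$$1-C(\theta,k,\Lambda)\,\frac{\mathcal E}{B^2}\Big(\frac B{\gamma r_0}\Big)^{2/\theta},\tag{19}$$

*the LMPC constraints are feasible at every sampling time, and*

$$x(t)\in\Omega_\rho,\qquad \hat V(x(t))\le e^{-\lambda t}\hat V(x_0)+\rho_w\qquad\text{for all }t\ge0.\tag{20}$$

*The conclusion holds simultaneously for all costs, prediction horizons and feasible choices of input. Without disturbances, the state converges exponentially to the origin.*

**Proof.** By Corollary 1, the event $S\le\gamma r_0$ has at least the probability in Equation (19). On this event, we prove by induction over sampling periods that

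$$\hat V(x(t))\le\rho_w+e^{-\lambda t}(\hat V(x_0)-\rho_w)_+.\tag{21}$$

Suppose Equation (21) holds up to $t_j$. Since $\rho_w\le\rho$, we have $x_j\in\Omega_\rho$, so Equation (16) is feasible.

If $|x_j|\le r_0$, Proposition 3 gives $|\phi(x_j,u_j)|\le\gamma|x_j|$. If $|x_j|>r_0$, Equation (21) and the choice of $T$ force $t_j<T$. Then $x_j\in\mathcal X$, and

$$|\phi(x_j,u_j)|\le S\le\gamma r_0\le\gamma|x_j|.$$

In either case, Proposition 2 extends Equation (21) to $t_{j+1}$. Equation (20) follows. □

**Remark 5.** *Theorem 3 supplies, for analytic processes and models, the whole-trajectory probability left open in Remark 7 of [2]. By Equation (15), at confidence $1-\delta$ the failure probability is $O(\hat{\mathcal E}+\log(1/\delta)/m)$. No factor counting sampling periods appears.*

**Remark 6.** *The dimension appears explicitly only in Equation (18), and the order $1/n$ cannot be relaxed. Take the model $\dot x=-x$ and the process $\dot x=-x+2x_1e_1$, with no input action. For a rotation-invariant initial distribution, both $\mathcal E$ and $\mathcal E_0$ are $O(1/n)$, yet almost every trajectory diverges.*

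## 5. Application to a Chemical Process Example

The stirred tank reactor of [2], with temperature denoted by $T_r$ and flow rate by $F_0$, is

$$\begin{aligned}\dot C_A&=\frac{F_0}V(C_{A0}-C_A)-k_0e^{-E/(RT_r)}C_A^2,\\ \dot T_r&=\frac{F_0}V(T_0-T_r)+\frac{-\Delta H}{\rho_LC_p}k_0e^{-E/(RT_r)}C_A^2+\frac Q{\rho_LC_pV}.\end{aligned}$$

The inputs $C_{A0}$ and $Q$ enter affinely. Let the feed temperature $T_0$ and the catalyst activity $k_0$ be arbitrary bounded measurable disturbances. The Arrhenius factor is holomorphic and has modulus at most one for $\operatorname{Re}T_r>0$. Assumption 1 therefore holds on any horizon on which the reachable states are bounded and the temperature stays away from absolute zero.

For the RNN of Equation (2), we have $|\tanh z|\le1$ when $|\operatorname{Im}z|\le\pi/4$. In the maximum norm, its contribution to $M$ depends only on a bound for the hidden states, the absolute row sums of the weight matrices, and $k$. Thus the prediction error obeys Equation (13) for every $\theta<2/3$, with no separate dependence on the number of neurons. The instability of the operating point does not affect the exponent. By Theorem 2(b), there is no corresponding general guarantee when ReLU units are allowed.

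The constant obtained from the proof grows very rapidly with $\Lambda$ and $k$, and as $\theta$ approaches its limit. It is too large to serve as a numerical certificate for this reactor. The results determine the rate and its independence of dimension.

## 6. Conclusions

For analytic control-affine processes and models, the open-loop generalization error controls the modeling error under every feedback law on the test horizon. With bounded disturbances, the critical exponent relative to the root mean square error is $2/3$ in every dimension. One fixed multiscale test input attains all smaller exponents, and no open-loop test attains a larger one. Combined with mean square accuracy on one sphere around the steady state, this bounds the probability of LMPC failure over infinite time. The endpoint $\theta=2/3$ and constants of practical size for particular process classes remain open.

## References

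1. Wu, Z.; Tran, A.; Rincon, D.; Christofides, P.D. Machine learning-based predictive control of nonlinear processes. Part I: Theory. *AIChE J.* **2019**, *65*, e16729.
2. Wu, Z.; Rincon, D.; Gu, Q.; Christofides, P.D. Statistical machine learning in model predictive control of nonlinear processes. *Mathematics* **2021**, *9*, 1912.
3. Munos, R.; Szepesvári, C. Finite-time bounds for fitted value iteration. *J. Mach. Learn. Res.* **2008**, *9*, 815–857.
4. Ross, S.; Bagnell, J.A. Agnostic system identification for model-based reinforcement learning. In Proceedings of the International Conference on Machine Learning, 2012.
5. Koochakzadeh, A.; Makin, J.G. Sharp sample complexity for Lyapunov-based control of unknown systems. *arXiv* **2026**, arXiv:2612.00518.
6. Kalavasis, A.; Zadik, I.; Zampetakis, M. Transfer learning beyond bounded density ratios. *arXiv* **2024**, arXiv:2403.11963.
7. Sussmann, H.J. Single-input observability of continuous-time systems. *Math. Syst. Theory* **1979**, *12*, 371–393.
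8. Sontag, E.D.; Wang, Y. Uniformly universal inputs. In *Analysis and Design of Nonlinear Control Systems*; Springer: Berlin, Germany, 2008.
9. Boullé, N.; Halikias, D.; Otto, S.E.; Townsend, A. A zero-one law for one-shot system identification. *arXiv* **2026**, arXiv:2607.15832.
10. Musavi, N.; Guo, Z.; Dullerud, G.; Li, Y. Identification of analytic nonlinear dynamical systems with non-asymptotic guarantees. *Adv. Neural Inf. Process. Syst.* **2024**, *37*. Extended version: arXiv:2608.29908.
11. Mania, H.; Jordan, M.I.; Recht, B. Active learning for nonlinear system identification with guarantees. *J. Mach. Learn. Res.* **2022**, *23*, 1–30.
12. Cohen, A.; DeVore, R.; Schwab, C. Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDE's. *Anal. Appl.* **2011**, *9*, 11–47.
13. Bachmayr, M.; Cohen, A.; Migliorati, G. Sparse polynomial approximation of parametric elliptic PDEs. Part I: Affine coefficients. *ESAIM Math. Model. Numer. Anal.* **2017**, *51*, 321–339.
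14. Young, L.C. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.* **1936**, *67*, 251–282.
15. Gubinelli, M. Controlling rough paths. *J. Funct. Anal.* **2004**, *216*, 86–140.
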